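\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\rev}{\operatorname{rev}}

\title{Sharp Pixelwise Stability Exponents for the Unfolded\\ Forward-Backward Algorithm under Uniform Blur}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the network obtained by unrolling $m$ forward-backward iterations, with a constant stepsize, to restore a periodic image degraded by a $k\times k$ uniform blur. Here $k\ge3$, and the side of the image is coprime with $k$. The objective contains a quadratic gradient penalty of weight $\tau\ge0$ and a pixelwise convex penalty. For large $K=\min\{m,1/\tau\}$, the Euclidean Lipschitz constant with respect to the data is $O(K^{1/2})$. We determine how far this bound extends towards the maximum norm. For $2\le p\le\infty$, the $\ell^p$ Lipschitz constant is $O(K^{1-1/p})$, and this exponent is optimal. On images of side at least $2km$, it is attained by the positivity constraint and by soft thresholding for a suitable initialization, and by a suitable piecewise affine penalty for the zero initialization. The worst-case exponent in the maximum norm is therefore $1$. We prove that it is $1/2$ for the linear network and $3/4$ for the minimizer of the objective.
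\end{abstract}

\section{Introduction}

\paragraph{Inverse problem.}
Let $\Omega=(\ZZ/N\ZZ)^2$ and $\X=\R^\Omega$. We wish to estimate an image $\overline x\in\X$ from a noisy observation $y$ of $T\overline x$, where
\[
Tx(i,j)=\frac1{k^2}\sum_{0\le r,r'<k}x(i+r,j+r')
\]
is the uniform blur of size $k\ge3$. Centering the filter would only translate the data.

\paragraph{Variational problem.}
Let $\nabla$ be the forward difference gradient, let $\tau\ge0$, and let $\varphi\colon\R\to\,]-\infty,+\infty]$ be proper, convex and lower semicontinuous. A standard estimate is
\begin{equation}\label{e:var}
x_\infty=\operatorname*{argmin}_{x\in\X}\ \frac12\|Tx-y\|^2+\frac\tau2\|\nabla x\|^2+\sum_{z\in\Omega}\varphi(x(z)).
\end{equation}

\paragraph{Neural network.}
Fix $\lambda\in\,]0,2[$ and an initialization $x_0$. Unfolding the forward-backward algorithm for \eqref{e:var} gives the layers
\begin{equation}\label{e:net}
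x_n=\prox_{\lambda\varphi}(Wx_{n-1}+\lambda T^*y)\quad(1\le n\le m),\qquad
W=\mathrm{Id}-\lambda A,\quad A=T^*T+\tau\nabla^*\nabla,
\end{equation}
where the proximity operator acts on each pixel. We write $\Lip_p(x_m)$ for the Lipschitz constant of $y\mapsto x_m$ when $x_0$ is held fixed and both spaces carry the $\ell^p$ norm. The \emph{effective depth} is $K=\min\{m,1/\tau\}$. Statements about $x_\infty$ assume $\tau>0$ and use $K=1/\tau$.

\paragraph{Related works and contributions.}
Chouzenoux, Della Valle and Pesquet \cite{CDP}, building on \cite{Bertocchi,CP}, bound the sensitivity of unfolded forward-backward networks to their data. Their bounds are computed from the spectra of the filters, and they hold for every initialization and every firmly nonexpansive activation. Model~\eqref{e:net} with $k=3$ and $N=256$ is their stationary example without leakage. They leave the derivation of tighter bounds open.

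These bounds measure the output in the Euclidean norm, as do those of \cite{Sofer,UD}. Adversarial perturbations, however, are usually limited pixel by pixel \cite{GSS}, and one would like a pixelwise guarantee in return. Passing from $\ell^2$ to $\ell^\infty$ by H\"older's inequality, as in \cite{Sofer}, costs a factor $N$. The finite receptive field reduces this to $O(m)$. Since the network is convolutional, one may hope that almost no loss is necessary. We show that this is true without the activation and false with it.

Our results hold for fixed $k$ and $\lambda$, large $K$, and $N$ coprime with $k$.
\begin{enumerate}
\item For every $\varphi$, every $x_0$ and every $p\in[2,\infty]$, we have $\Lip_p(x_m)\le CK^{1-1/p}$.
\item The main result is the matching lower bound
\[
\Lip_p(x_m)\ge K^{1-1/p}\exp\big(-C(\log\log K)^2\big)\qquad(N\ge2km).
\]
It holds for the positivity constraint, box constraints and the $\ell^1$ penalty, with a suitable $x_0$. It also holds for $x_0=0$, with a suitable piecewise affine $\varphi$. A single output pixel achieves the bound, and for $p=\infty$ the perturbation is a pure sinusoid.
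\item We find the sharp exponents in the maximum norm for the linear network and for the minimizer, when $N\ge4\sqrt K$.
\end{enumerate}
Up to factors $K^{o(1)}$, the worst cases are as follows.
\[
\begin{array}{l|ccc}
&\text{linear network }(\varphi=0)&\text{minimizer }x_\infty&\text{unfolded network }x_m\\\hline
\Lip_2&K^{1/2}&K^{1/2}&K^{1/2}\\
\Lip_\infty&K^{1/2}&K^{3/4}&K
\end{array}
\]
The first row is the familiar noise amplification of Landweber and Tikhonov methods \cite{EHN}, and we claim no novelty for it. We are not aware of an earlier lower bound separating the entries of the second row.

The closest phenomena come from partial differential equations. Maximum norm stability of linear convolution powers goes back to Thom\'ee \cite{Thomee}. De Giorgi \cite{DG} constructed unbounded solutions of elliptic systems. Mooney \cite{Mooney} showed that solutions of parabolic systems can be as singular as the energy estimates permit, which is worse than in the elliptic case. Our gap between $x_\infty$ and $x_m$ is analogous. Those examples are obtained by choosing the leading coefficients of the equation, and the ellipticity in \cite{Mooney} degenerates as the critical exponent is approached. Here the filter is fixed, and the only freedom is which pixels are clipped in each layer.

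\paragraph{Outline.}
Section~\ref{s:not} fixes the notation and the assumptions. Section~\ref{s:mask} relates \eqref{e:net} to a linear network with masks. Section~\ref{s:stab} proves the stability bounds, and Section~\ref{s:concl} concludes. The linear network is treated in Appendix~\ref{s:lin}.

\section{Notation and assumptions}\label{s:not}

The letters $c$ and $C$ denote positive constants that depend only on $k$ and $\lambda$ and may change from line to line. We assume throughout that
\begin{center}
\fbox{$k\ge3$,\quad $0<\lambda<2$,\quad $\gcd(N,k)=1$,\quad $K\ge K_0$,}
\end{center}
where $K_0=K_0(k,\lambda)$ is sufficiently large. In particular $\tau\le1/K_0$.

The pixel $(i,j)$ lies in column $i$ and row $j$. Subsets of $\ZZ^2$ that fit in a square of side $N$ are identified with their images in $\Omega$. We write $\|\cdot\|$ for the Euclidean norm, $\delta_z$ for the unit impulse at $z$, and $1_Y$ for the function equal to $1$ on $Y$ and $0$ elsewhere. Linear maps, and the pairing $\langle u,\cdot\rangle$ with a real $u$, are extended linearly to complex images.

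Let $\nu$ be the uniform probability on the frequencies $\xi\in(2\pi\ZZ/N)^2$, taken modulo $2\pi$. Set $v_\xi(z)=e^{\imath\xi\cdot z}$ and $\widehat u(\xi)=\sum_zu(z)\overline{v_\xi(z)}$. With $h(\vartheta)=k^{-1}\sum_{r=0}^{k-1}e^{\imath r\vartheta}$, we have $Tv_\xi=h(\xi_1)h(\xi_2)v_\xi$ and $Av_\xi=a(\xi)v_\xi$, where
\[
a(\xi)=\beta(\xi)^2+4\tau\big(\sin^2(\xi_1/2)+\sin^2(\xi_2/2)\big),\qquad\beta(\xi)=|h(\xi_1)h(\xi_2)|.
\]
Since $\beta\le\beta(0)=1$, $\lambda<2$ and $\tau$ is small,
\begin{equation}\label{e:symbol}
c(\beta^2+\tau)\le a\le\beta^2+8\tau,\qquad|1-\lambda a|\le1-ca.
\end{equation}
The zeros of $h$ are the points $2\pi r/k$ with $0<r<k$. They are simple and lie at distance at least $2\pi/(kN)$ from $2\pi\ZZ/N$. Hence $T$ is invertible, and
\begin{equation}\label{e:level}
(\forall\eta>0)\qquad\nu(|h(\xi_1)|\le\eta)\le C\eta.
\end{equation}
Conditioning on $\xi_2$ gives $\nu(\beta\le\eta)\le C\eta\log(2/\eta)$ for $\eta\le1$. Integrating this bound yields
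\begin{equation}\label{e:green}
(\forall\sigma\in\,]0,1/4])\qquad\int\frac{d\nu}{\beta^2+\sigma}\le C\sigma^{-1/2}\log(1/\sigma).
\end{equation}
The same estimates hold for the normalized Lebesgue measure on $[0,2\pi]^2$.

\section{An auxiliary network with masks}\label{s:mask}

\subsection{Masked linear network}

A \emph{mask} is the operator of multiplication by a function $\Omega\to[0,1]$. A scalar proximity operator is nondecreasing and nonexpansive. Therefore the difference between two trajectories of \eqref{e:net}, with the same $x_0$ and with data differing by $e$, satisfies
\begin{equation}\label{e:masked}
d_0=0,\qquad d_n=P_n(Wd_{n-1}+\lambda T^*e)\quad(1\le n\le m)
\end{equation}
for some masks $P_n$. Upper bounds may thus be proved for \eqref{e:masked}. For lower bounds, we must also know which masks actually occur.

\subsection{Masks produced by the original network}

\begin{definition}
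The function $\varphi$ \emph{has a corner} if there are $s_0,r_0\in\R$ such that $\prox_{\lambda\varphi}(s_0+s)=r_0+\max\{s,0\}$ for all sufficiently small $|s|$. A finite subset of $\ZZ^2$ is \emph{thin} if, in every column, its row indices occupy at most two residue classes modulo $k$, with at most two points in each class.
\end{definition}

The constraints $[0,+\infty[$ and $[0,1]$ have a corner, and so does every positive multiple of $|\cdot|$.

\begin{lemma}\label{l:realize}
Let $N\ge2km$, let $\mathcal Z$ be a thin subset of a square of $m\times m$ pixels, and let $Y_1,\dots,Y_m\subset\mathcal Z$. In each of the following cases, there is a point near which $y\mapsto x_m$ is affine, with derivative $e\mapsto d_m$ given by \eqref{e:masked} with $P_n=1_{\Omega\setminus Y_n}$:
\begin{enumerate}
\item[(i)] $\varphi$ is any function with a corner, and $x_0$ is suitably chosen;
\item[(ii)] $x_0=0$, and $\varphi$ is a suitable piecewise affine convex function.
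\end{enumerate}
\end{lemma}

\begin{proof}
(i) We first show that the vectors $W^n\delta_z$, for $1\le n\le m$ and $z\in\mathcal Z$, are linearly independent. Suppose that $\sum_nW^nf_n=0$, where the $f_n$ are supported in $\mathcal Z$ and are not all zero. No support wraps around $\Omega$, so this is an identity between Laurent polynomials in $X_1,X_2$. In this identity $W$ is multiplication by
\[
1-\lambda k^{-4}(X_1X_2)^{1-k}H(X_1)^2H(X_2)^2-\lambda\tau(4-X_1-X_1^{-1}-X_2-X_2^{-1}),
\]
where $H(X)=1+\dots+X^{k-1}$. The first nonzero $f_n$ is therefore a multiple of this polynomial. As $k-1\ge2$, its leading coefficient in $X_1$ is a nonzero multiple $\sum_jq_jX_2^j$ of $H(X_2)^2$.

This coefficient has a double zero at every $k$th root of unity other than $1$. Hence neither $\sum_{j\equiv r}q_j$ nor $\sum_{j\equiv r}jq_j$ depends on the residue $r$ modulo $k$. By thinness one residue class is empty, so all these sums vanish. Each class contains at most two points, so all $q_j$ vanish, a contradiction.

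Suppose now that the activation is $\max\{\cdot,0\}$. For $u_0\in\X$, set $u_n=Wu_{n-1}+1_{Y_n}$. By the independence just proved, we can choose $u_0$ so that, for every $n$, $Wu_{n-1}$ equals $-1$ on $Y_n$ and $1$ on $\mathcal Z\setminus Y_n$. Let
\[
x^\circ=1_{\Omega\setminus\mathcal Z},\qquad T^*y=Ax^\circ,\qquad x_0=x^\circ+\epsilon u_0 .
\]
For small $\epsilon>0$, induction gives $x_n=x^\circ+\epsilon u_n$. Indeed, the input $x^\circ+\epsilon Wu_{n-1}$ of the $n$th activation is negative on $Y_n$ and positive elsewhere. These strict signs persist near $y$, which proves the claim for this activation.

For a general corner, replace $x_n$ by $r_01_\Omega+\epsilon'x_n$, and replace $\lambda T^*y$ by $s_01_\Omega-r_0W1_\Omega+\epsilon'\lambda T^*y$, with $\epsilon'>0$ small. Each activation input $s$ becomes $s_0+\epsilon's$.

(ii) We fit a convex function to a trajectory, in the spirit of \cite{AK}. Let $\widetilde x_n$ be the iterates for $\varphi=0$ and $x_0=0$. Each $\widetilde x_n(z)$, $n\ge1$, is a linear form in $T^*y$, whose value at $v_\xi$ is $a^{-1}(1-(1-\lambda a)^n)v_\xi(z)$. The phases of these values determine $z$, and their moduli determine $n$. The forms are thus distinct, and we can choose $y$ so that the numbers $\widetilde x_n(z)$ are pairwise distinct.

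Let $I=\{(n,z):z\in Y_n\}$. With $\operatorname{sign}0=0$ and $x_0=0$, define
\[
s_n(z)=\sum_{(n',z')\in I}\operatorname{sign}\big(\widetilde x_n(z)-\widetilde x_{n'}(z')\big),\qquad
x_n=Wx_{n-1}+\lambda T^*y-\lambda\epsilon s_n.
\]
For small $\epsilon>0$, the $x_n(z)$ are in the same order as the $\widetilde x_n(z)$. Set $\varphi=\epsilon\sum_{(n,z)\in I}|\cdot-x_n(z)|$. If $(n,z)\in I$, then $\epsilon s_n(z)$ is interior to $\partial\varphi(x_n(z))$. Otherwise $\varphi$ is affine near $x_n(z)$, with slope $\epsilon s_n(z)$. Hence $(x_n)$ solves \eqref{e:net}, and the activation is locally affine with slope $0$ in the first case and $1$ in the second.
\end{proof}

\section{Stability in $\ell^p$ norms}\label{s:stab}

Section~\ref{s:upper} gives the upper bounds. Section~\ref{s:conc} constructs a mask that couples one pixel to a widely spread pattern, and Section~\ref{s:min} deduces the exponent $3/4$ for the minimizer. Section~\ref{s:main} applies such masks in succession, at decreasing scales, to reach the exponent $1$.

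\subsection{Upper bounds}\label{s:upper}

We use the method of exponential weights \cite{Davies}.

\begin{lemma}\label{l:weight}
Let $o\in\Omega$ and $\omega(z)=\exp(-\alpha\operatorname{dist}(z,o))$, where $\alpha\ge0$ is at most a small constant. If $P$ is a mask and $d^+=P(Wd+\lambda T^*e)$, then
\begin{equation}\label{e:step}
\|\omega d^+\|^2+c\langle A(\omega d),\omega d\rangle\le(1+C\alpha^2)\|\omega d\|^2+C\|\omega e\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $B=(T,\sqrt\tau\nabla)$, so that $A=B^*B$. Since $B$ is a bounded combination of finitely many shifts, $\omega B\omega^{-1}=B+E$ and $\omega^{-1}B\omega=B+E'$ with $\|E\|,\|E'\|\le C\alpha$. Set $u=\omega d$, $f=(\omega e,0)$ and $q=(B+E)u-f$. Then $\omega d^+=P(u-\lambda(B+E')^*q)$. The number $\lambda\|B+E'\|^2$ is bounded by a constant smaller than $2$, so Young's inequality gives
\begin{align*}
\|\omega d^+\|^2&\le\|u\|^2-2\lambda\langle q+f+(E'-E)u,q\rangle+\lambda^2\|B+E'\|^2\|q\|^2\\
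&\le\|u\|^2-c\|q\|^2+C\|f\|^2+C\alpha^2\|u\|^2.
\end{align*}
We conclude with $\|Bu\|^2\le3\|q\|^2+3\|f\|^2+C\alpha^2\|u\|^2$.
\end{proof}

\begin{proposition}\label{p:upper}
For every $\varphi$, every $x_0$ and every $p\in[2,\infty]$,
\[
\Lip_p(x_m)\le CK^{1-1/p},\qquad\Lip_2(x_\infty)\le CK^{1/2},\qquad\Lip_\infty(x_\infty)\le CK^{3/4}\sqrt{\log K}.
\]
\end{proposition}

\begin{proof}
Fix the masks in \eqref{e:masked}, and let $0\le\alpha\le c_1K^{-1/2}$ with $c_1$ a small constant. By \eqref{e:symbol} and \eqref{e:step},
\[
\|\omega d_n\|^2\le(1-c\tau+C\alpha^2)\|\omega d_{n-1}\|^2+C\|\omega e\|^2.
\]
The first factor is at most $1-c\tau/2$ if $K=1/\tau$, and at most $1+1/m$ if $K=m$. In both cases
\begin{equation}\label{e:local}
|d_m(o)|\le\|\omega d_m\|\le C\sqrt K\,\|\omega e\|.
\end{equation}
The choice $\alpha=0$ gives the case $p=2$. For $\alpha=c_1K^{-1/2}$ we have $\|\omega\|^2\le CK$, which gives the case $p=\infty$. The Riesz--Thorin theorem, applied to the linear map $e\mapsto d_m$, gives the other cases.

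A minimizer is a fixed point of a layer, so a difference $d$ of two minimizers satisfies \eqref{e:step} with $d^+=d$. Since $A\ge c\tau\,\mathrm{Id}$, the term in $\alpha^2$ can be absorbed, and $\langle A(\omega d),\omega d\rangle\le C\|\omega e\|^2$. Taking $\alpha=0$ gives the Euclidean bound. Taking $\alpha=c_1K^{-1/2}$, and using Fourier inversion, the Cauchy--Schwarz inequality and \eqref{e:green}, we get
\[
|d(o)|^2\le\langle A(\omega d),\omega d\rangle\int\frac{d\nu}{a}\le CK^{3/2}\log K\,\|e\|_\infty^2.\qedhere
\]
\end{proof}

\subsection{A concentrating mask}\label{s:conc}

Let $Z\subset\Omega$, $o\notin Z$ and $\rho\ge0$. The \emph{potential} of $(Z,o,\rho)$ is the minimizer $U$ of $\langle(A+\rho)u,u\rangle$ subject to $u|_Z=0$ and $u(o)=1$. The minimum value $\kappa$ is its \emph{energy}. The image $(A+\rho)U$ is supported in $Z\cup\{o\}$ and equals $\kappa$ at $o$.

Let $G_Zb$ denote the solution $u$ of $u=0$ on $Z$ and $(A+\rho)u=b$ outside $Z$. For this $u$ we have $\kappa u(o)=\langle(A+\rho)U,u\rangle=\langle U,b\rangle$, and $u-u(o)U=G_{Z\cup\{o\}}b$. Therefore
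\begin{equation}\label{e:rankone}
G_Zb(o)=\frac{\langle U,b\rangle}\kappa,\qquad G_Zb-G_{Z\cup\{o\}}b=\frac{\langle U,b\rangle}\kappa\,U.
\end{equation}

The idea of the construction is the following. A $k$-periodic pattern with zero sum, carried by one row or one column, is invisible to the blur. Forcing a pixel to vanish ties a row to a column. Since $k\ge3$, the zero-sum relation lets a row add two signals. We build a tree in which the amplitude is halved and the number of rows is multiplied by four at each level, so that all levels carry the same energy.

\begin{lemma}\label{l:conc}
Let $R\ge R_*$, where $R_*=R_*(k,\lambda)$ is large enough, and set $\Lambda=\log R$. Assume that $N\ge4R$, and that either $\tau\le\rho=R^{-2}$, or $\rho=0$ and $\tau=R^{-2}$. There are an integer $L\in[R/\Lambda^4,R/2]$, a set $Z$ and a pixel $o\notin Z$ such that $Z\cup\{o\}$ is a thin subset of $Q=[L,2L[\,\times[0,L[$, and the potential $U$ of $(Z,o,\rho)$ has the following properties.
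\begin{enumerate}
\item[(a)] Its energy satisfies $\kappa\le C\Lambda/R$.
\item[(b)] There is a pixel $w\in\{0\}\times[0,L[$, called the \emph{tip}, with $|U(w)|\ge1/4$.
\item[(c)] There is a frequency $\xi$ with $\beta(\xi)\ge1/(R\Lambda^2)$ and $|\widehat U(\xi)|\ge cR^{3/2}\Lambda^{-8}$.
\item[(d)] If $\tau\le R^{-4}$ and $\sigma=\Lambda^{44}R^{-4}$, there is a pixel $w'\in Q$, called the \emph{port}, such that $Z\cup\{o,w'\}$ is thin and $|\sigma(A+\sigma)^{-1}U(w')|\ge R^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $M=4^J$ with $R/\Lambda^4\le M<4R/\Lambda^4$, and set $L=3k^2M$. All congruences are modulo $k$.

\medskip\noindent\textbf{The circuit.}
Take the complete quaternary tree of depth $J$, with root $*$. Its nodes are called \emph{wires}. Each internal node $\mu$ receives two additional wires $\mu^1,\mu^2$, so there are $2M-1$ wires in all. A \emph{link} consists of two wires and a residue. A \emph{ground} consists of one wire and a residue. For each internal node $\mu$ we create:
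\begin{itemize}
\item the links $(\mu,\mu^1,1)$ and $(\mu,\mu^2,2)$;
\item the links $(\mu^1,\mu',0)$ for two children $\mu'$ of $\mu$, and $(\mu^2,\mu',0)$ for the other two;
\item the grounds $(\mu,r)$ for $r\notin\{0,1,2\}$, $(\mu^1,r)$ for $r\notin\{0,1\}$, and $(\mu^2,r)$ for $r\notin\{0,2\}$.
\end{itemize}
There are fewer than $kM$ links and grounds in total.

\medskip\noindent\textbf{The set $Z$.}
Assign distinct rows $j_\mu\in\{0,2k,\dots,2k(2M-2)\}$ to the wires, giving the first $M$ of them to the leaves. Starting at column $L+2kM$, reserve a separate block of $2k$ columns for each link, for each ground, and for $o$. In each block, let $i$ be the first column congruent to the relevant residue $r$, with $r=0$ for $o$. Put in $Z$:
\begin{itemize}
\item for a link $(\mu,\mu',r)$, the pixels $(i,j_\mu)$, $(i,j_{\mu'})$, $(i+k,j_\mu+k)$ and $(i+k,j_{\mu'}+k)$;
\item for a ground $(\mu,r)$, the pixels $(i,j_\mu)$ and $(i,j_\mu+k)$;
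\item for $o:=(i,j_*)$, the pixel $(i,j_*+k)$.
\end{itemize}
Let $\rev$ be the permutation of $\{0,\dots,2M-1\}$ that reverses the $2J+1$ binary digits, and set $z_t=(L+k\rev(t),kt)$. For each $t$, also put in $Z$:
\begin{itemize}
\item the pixels $z_t+(1,0)$, $z_t+(0,1)$ and $z_t+(1,1)$;
\item the pixel $z_t$ if $t$ is odd, and the pixel $z_t+(0,k)$ if $t$ is even.
\end{itemize}
All these pixels lie in $Q$. Each column contains at most two points of $Z\cup\{o\}$, so this set is thin. Consider the array
\[
\mathcal A=\{(L+ks+r,\,kt+r'):0\le s,t<2M,\ r,r'\in\{0,1\}\}.
\]
Each column of $\mathcal A$ contains one point of $Z$ with row residue $0$ and one with row residue $1$. Hence $Z\cup\{o,w'\}$ is thin for every $w'\in\mathcal A$.

\medskip\noindent\textbf{Proof of (a).}
Give each wire a $k$-periodic profile $\gamma_\mu$ that vanishes outside the residues $0,1,2$. On these three residues, for an internal node $\mu$ of depth $l$, set
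\[
\gamma_\mu=2^{-l}(1,-\tfrac12,-\tfrac12),\qquad\gamma_{\mu^1}=2^{-l}(\tfrac12,-\tfrac12,0),\qquad\gamma_{\mu^2}=2^{-l}(\tfrac12,0,-\tfrac12).
\]
For a leaf, set $\gamma_\mu=2^{-J}(1,0,-1)$. All profiles have zero sum. Moreover, $\gamma_\mu(r)=\gamma_{\mu'}(r)$ for each link, $\gamma_\mu(r)=0$ for each ground, and $\sum_\mu\|\gamma_\mu\|_\infty^2\le C\Lambda$.

Let $\zeta$ equal $1$ on $[0,2L]$ and decrease linearly to $0$ over a distance $R$ on each side. Let $\gamma$ be the $k$-periodic profile $(1,-1,0,\dots,0)$. Define $u$ as the sum of the following images:
\begin{itemize}
\item for each wire $\mu$, the function $i\mapsto\zeta(i)\gamma_\mu(i)$, placed on row $j_\mu$;
\item for each link $(\mu,\mu',r)$, the function $j\mapsto-\gamma_\mu(r)\zeta(j)\gamma(j)$, placed on its column $i$.
\end{itemize}
At the first two pixels of a link, the row and column contributions cancel. At every other pixel of $Z$, both contributions vanish. For $z_t+(1,0)$ with $t$ even, this uses $\gamma_\mu(1)=0$ for leaves. Thus $u|_Z=0$ and $u(o)=1$.

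We have $\|u\|^2\le CR\Lambda$. Averaging $\zeta\gamma_\mu$ over $k$ consecutive pixels gives $O(\|\gamma_\mu\|_\infty/R)$, at $O(R)$ positions. The same holds for the columns. Since $T$ is the product of the horizontal and vertical averages, which are commuting contractions, $\|Tu\|^2\le C\Lambda/R$. This proves (a). By \eqref{e:symbol}, it follows that
\begin{equation}\label{e:U}
\|TU\|^2\le C\Lambda/R\le CM^{-1}\Lambda^{-3},\qquad\|U\|^2\le CR\Lambda\le CM\Lambda^5.
\end{equation}

\medskip\noindent\textbf{Proof of (b), and the signal at the leaves.}
Set $f(i,j)=U(i,j)-U(i,j+k)$ and $f'(i,j)=U(i,j)-U(i+k,j)$, and let
\[
\square U(i,j)=f(i,j)-f(i+k,j)=f'(i,j)-f'(i,j+k).
\]
Since $1-X^k=(1-X)H(X)$, we have $\|\square U\|\le4k^2\|TU\|$. Define nonnegative numbers by
\[
\alpha_j^2=2L\sum_i\big(|\square U(i,j)|^2+|TU(i,j)|^2+|TU(i,j+1)|^2\big),\qquad(\alpha_i')^2=2L\sum_j|\square U(i,j)|^2.
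\]
By \eqref{e:U}, $\sum_j\alpha_j^2+\sum_i(\alpha_i')^2\le C\Lambda^{-3}$. For $i\equiv i'$ and $j\equiv j'$ in $[0,2L[$, telescoping and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:wire}
|f(i,j)-f(i',j)|\le\alpha_j,\qquad|f'(i,j)-f'(i,j')|\le\alpha_i'.
\end{equation}
Write $f_\mu(r)=f(r,j_\mu)$ for $0\le r<k$. Since $f(o)=1$, we have $f_*(0)=1+O(\Lambda^{-3/2})$. Hence one of the pixels $(0,j_*)$ and $(0,j_*+k)$ satisfies (b).

The numbers $f_\mu(r)$ obey three approximate relations.
\begin{itemize}
\item For a wire, $\sum_rf_\mu(r)=k^2\big(TU(0,j_\mu)-TU(0,j_\mu+1)\big)=O(\alpha_{j_\mu})$.
\item For a ground, $f(i,j_\mu)=0$, so $|f_\mu(r)|\le\alpha_{j_\mu}$.
\item For a link, $f(i,j_\mu)=-U(i,j_\mu+k)=-f'(i,j_\mu+k)$, and likewise for $\mu'$. Hence $|f_\mu(r)-f_{\mu'}(r)|\le\alpha_{j_\mu}+\alpha_{j_{\mu'}}+\alpha_i'$.
\end{itemize}
Up to these errors, at an internal node $\mu$, the number $f_\mu(0)$ equals $-f_\mu(1)-f_\mu(2)$, hence $-f_{\mu^1}(1)-f_{\mu^2}(2)$, hence $f_{\mu^1}(0)+f_{\mu^2}(0)$. The links to the children then give
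\[
f_\mu(0)=\frac12\sum_{\mu'\text{ child of }\mu}f_{\mu'}(0)+\epsilon_\mu,\qquad\sum_\mu\epsilon_\mu^2\le C\Lambda^{-3}.
\]
The last bound holds because each node involves boundedly many $\alpha_j$ and $\alpha_i'$, and each of these occurs for boundedly many nodes.

Multiply this relation by $2^{-l}$, where $l$ is the depth of $\mu$, and sum over the internal nodes. The squares of these weights add up to $J$. Therefore $f_*(0)-2^{-J}\sum_{\mu\text{ leaf}}f_\mu(0)=O(1/\Lambda)$. In addition, $\sum_{\mu\text{ leaf}}\alpha_{j_\mu}\le C\sqrt M\Lambda^{-3/2}$. By \eqref{e:wire}, for any columns $i_\mu\equiv0$ in $[0,2L[$,
\begin{equation}\label{e:leaves}
\sum_{\mu\text{ leaf}}f(i_\mu,j_\mu)=\sqrt M\,\big(1+O(1/\Lambda)\big).
\end{equation}

\medskip\noindent\textbf{Proof of (c).}
Let $\psi_1=\sum_{0\le s,t<2M}(-1)^t\delta_{(L+ks,kt)}$. Applying \eqref{e:leaves} in each of its columns gives $\langle U,\psi_1\rangle=2M^{3/2}(1+O(1/\Lambda))$. We have
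\[
|\widehat\psi_1(\xi)|=D(k\xi_1)D(k\xi_2+\pi),\qquad D(\vartheta)=\Big|\sum_{s=0}^{2M-1}e^{\imath s\vartheta}\Big|\le\min\Big\{2M,\frac1{|\sin(\vartheta/2)|}\Big\}.
\]
Each of the two factors has mean at most $C\Lambda$ and mean square $2M$.

Let $\mathcal B=\{\beta<1/(R\Lambda^2)\}$. On $\mathcal B$, either $|h(\xi_1)|\le2k/(R\Lambda^2)$ or $|h(\xi_2)|\le1/(2k)$. In the second case $|\sin(k\xi_2/2)|\le1/2$, so $D(k\xi_2+\pi)\le2$. By \eqref{e:level},
\[
\int_{\mathcal B}|\widehat\psi_1|^2d\nu\le\frac{CM^3}{R\Lambda^2}+8M\le\frac{CM^3}{R\Lambda^2}.
\]
By \eqref{e:U}, the set $\mathcal B$ contributes $O(M^{3/2}\Lambda^{-1/2})$ to Parseval's formula for $\langle U,\psi_1\rangle$. Hence $M^{3/2}\le C\Lambda^2\max_{\xi\notin\mathcal B}|\widehat U(\xi)|$, which proves (c).

\medskip\noindent\textbf{Proof of (d).}
Let $\psi_2$ take the value $(-1)^{r+r'}$ at the point $(L+ks+r,kt+r')$ of $\mathcal A$, and let it vanish outside $\mathcal A$. Then $\langle U,\psi_2\rangle=\sum_{s,t}\widetilde U(s,t)$, where
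\[
\widetilde U(s,t)=\sum_{r,r'\in\{0,1\}}(-1)^{r+r'}U(L+ks+r,kt+r').
\]
By the definition of $Z$, $\widetilde U(\rev(t),t)$ equals $0$ for odd $t$ and $f(z_t)$ for even $t$. So \eqref{e:leaves} gives $\sum_t\widetilde U(\rev(t),t)=\sqrt M(1+O(1/\Lambda))$.

We compare the two sums by the classical discrepancy argument for the van der Corput set \cite{Matousek}. Let
\[
\Delta(s,t)=(s+1)(t+1)-2M\,\#\{t'\le t:\rev(t')\le s\}.
\]
The set $\{0,\dots,t\}$ is a disjoint union of at most $2J+1$ dyadic intervals. The map $\rev$ sends a dyadic interval of length $2^i$ onto a residue class modulo $2M/2^i$. Hence $|\Delta|\le2M(2J+1)$. Also, $\Delta$ vanishes when $s$ or $t$ equals $2M-1$. Summation by parts gives
\begin{multline*}
\langle U,\psi_2\rangle-2M\sum_t\widetilde U(\rev(t),t)\\
=\sum_{0\le s,t\le2M-2}\Delta(s,t)\sum_{r,r'\in\{0,1\}}(-1)^{r+r'}\square U(L+ks+r,kt+r').
\end{multline*}
The right-hand side is $O(M^2\Lambda\|TU\|)=O(M^{3/2}\Lambda^{-1/2})$. Thus $\langle U,\psi_2\rangle\ge\frac32M^{3/2}$.

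Next, $|\widehat\psi_2(\xi)|=\chi(\xi_1)\chi(\xi_2)$, where $\chi(\vartheta)=|1-e^{\imath\vartheta}|D(k\vartheta)\le1/|h(\vartheta)|$ has mean square $4M$. Let $\eta=\Lambda^{10}/R$. By \eqref{e:level}, the mean of $\chi^21_{\{|h|>\eta\}}$ is at most $C/\eta$. If both $|h(\xi_1)|$ and $|h(\xi_2)|$ are at most $\eta$, then $a\le\eta^4+8\tau\le9\sigma\Lambda^{-4}$. Therefore
\[
\|\psi_2-\sigma(A+\sigma)^{-1}\psi_2\|^2=\int\Big(\frac a{a+\sigma}\Big)^2|\widehat\psi_2|^2d\nu\le\frac{CM}\eta+\frac{CM^2}{\Lambda^8}\le\frac{CM^2}{\Lambda^6}.
\]
With \eqref{e:U}, this yields $\langle\sigma(A+\sigma)^{-1}U,\psi_2\rangle\ge(\frac32-C\Lambda^{-1/2})M^{3/2}\ge M^{3/2}$. The array $\mathcal A$ has $16M^2$ points. One of them, $w'$, therefore satisfies $|\sigma(A+\sigma)^{-1}U(w')|\ge M^{-1/2}/16\ge R^{-1/2}$.
\end{proof}

\subsection{Lower bound for the minimizer}\label{s:min}

\begin{proposition}\label{p:min}
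Let $K=1/\tau$ and $N\ge4\sqrt K$. If $\varphi$ has a corner, then
\[
\Lip_\infty(x_\infty)\ge cK^{3/4}(\log K)^{-11}.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{l:conc} with $R=\sqrt K$ and $\rho=0$. Consider first the positivity constraint. Let $x^\circ=1_{\Omega\setminus Z}$ and $T^*y=Ax^\circ-1_Z$. For small $e$, the image $x^\circ+G_ZT^*e$ is a fixed point of the layer with data $y+e$, so it is the minimizer. The affine change of variables in the proof of Lemma~\ref{l:realize}(i) gives the same derivative for any corner. By \eqref{e:rankone}, (a) and (c),
\[
|G_ZT^*v_\xi(o)|=\frac{\beta(\xi)|\widehat U(\xi)|}\kappa\ge cR^{3/2}\Lambda^{-11}.
\]
It remains to take the real or the imaginary part of $v_\xi$.
\end{proof}

\subsection{Lower bound for the unfolded network}\label{s:main}

The network can change its mask from one layer to the next. We use this to feed the tip of one concentrating mask into the port of a much smaller one.

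\begin{proposition}\label{p:main}
Let $N\ge2km$. Consider either of the following cases:
\begin{enumerate}
\item[(i)] $\varphi$ is any function with a corner, and $x_0$ is suitably chosen;
\item[(ii)] $x_0=0$, and $\varphi$ is a suitable piecewise affine convex function.
\end{enumerate}
Then there are a pixel $o$ and a point near which $y\mapsto x_m$ is affine, with derivative $\mathcal J$, such that for every $p\in[2,\infty]$ some nonzero $e\in\X$ satisfies
\[
|\mathcal Je(o)|\ge K^{1-1/p}\exp\big(-C(\log\log K)^2\big)\,\|e\|_p.
\]
For $p=\infty$, $e$ can be taken to be a sinusoid. In particular, $\Lip_p(x_m)=K^{1-1/p+o(1)}$ as $K\to\infty$.
\end{proposition}

\begin{proof}
\textbf{Scales and positions.}
Let $R_0=\sqrt K/\log^3K$, $R_j=\sqrt{R_{j-1}}$ and $\Lambda_j=\log R_j$. Let $q$ be the last index with $R_q\ge R_*$. Then $q\le C\log\log K$ and $R_q<R_*^2$. The constant $R_*$ is taken large enough for the estimates below. Set
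\[
\rho_j=R_j^{-2}\quad(0\le j\le q),\qquad\sigma_j=\Lambda_j^{44}R_j^{-4}\quad(1\le j\le q).
\]
Since $\tau\le R_0^{-2}$, Lemma~\ref{l:conc} applies at every scale $R_j$, including (d) when $j\ge1$. Denote the resulting objects by $L_j,Z_j,o_j,U_j,\kappa_j$.

For $j=1,\dots,q$ in turn, translate the $j$th construction so that its port coincides with the tip of construction $j-1$. Call this pixel $w_j$. The set $Z_j\cup\{o_j,w_j\}$ lies in an interval of $L_j$ columns. The corresponding interval for construction $j-1$ starts $L_{j-1}\ge L_j$ columns to the right of $w_j$. The intervals are therefore disjoint, and the union $\mathcal Z$ of all the $Z_j$, $\{o_j\}$ and $\{w_j\}$ is thin. It fits in a square of side $\sum_j2L_j\le2R_0\le m$.

Consider the following $2q+1$ triples, in this order:
\begin{equation}\label{e:stages}
(Z_0,o_0,\rho_0),\ (\varnothing,w_1,\sigma_1),\ (Z_1,o_1,\rho_1),\ \dots,\ (\varnothing,w_q,\sigma_q),\ (Z_q,o_q,\rho_q).
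\end{equation}
Normalize the potential of a triple $(Z,o,\rho)$ as $V=\sqrt{\rho/\kappa}\,U$, so that $\langle AV,V\rangle\le\rho$. Denote the normalized potentials of \eqref{e:stages} by $V_0,V_1',V_1,\dots,V_q',V_q$.

\medskip\noindent\textbf{Overlap of consecutive potentials.}
Fix $j\ge1$ and write $R,\Lambda,\sigma,w$ for $R_j,\Lambda_j,\sigma_j,w_j$. The potential of $(\varnothing,w,\sigma)$ is $\kappa'(A+\sigma)^{-1}\delta_w$. By \eqref{e:green}, its energy $\kappa'$ satisfies
\[
\frac1{\kappa'}=\int\frac{d\nu}{a+\sigma}\le CR^2\Lambda^{-21}.
\]
Consequently, for every $u$,
\begin{equation}\label{e:read}
|\langle V_j',u\rangle|=\sqrt{\kappa'/\sigma}\,|\sigma(A+\sigma)^{-1}u(w)|\ge cR\Lambda^{-23/2}\,|\sigma(A+\sigma)^{-1}u(w)|.
\end{equation}
Property (a) gives $\sqrt{\rho_j/\kappa_j}\ge c(R\Lambda)^{-1/2}$. Together with (d) and \eqref{e:read}, this yields $|\langle V_j',V_j\rangle|\ge c\Lambda^{-12}$.

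For the other neighbor, recall that $R_{j-1}=R^2$. The Cauchy--Schwarz inequality for the form $\langle A\cdot,\cdot\rangle$ gives
\[
|U_{j-1}(w)-\sigma(A+\sigma)^{-1}U_{j-1}(w)|=|\langle A(A+\sigma)^{-1}\delta_w,U_{j-1}\rangle|\le\sqrt{\kappa_{j-1}/\kappa'}\le C\Lambda^{-10}\le\tfrac18.
\]
By (b), $|\sigma(A+\sigma)^{-1}U_{j-1}(w)|\ge1/8$. Since $\sqrt{\rho_{j-1}/\kappa_{j-1}}\ge cR^{-1}\Lambda^{-1/2}$, inequality \eqref{e:read} yields $|\langle V_j',V_{j-1}\rangle|\ge c\Lambda^{-12}$.

Inserting $W=\mathrm{Id}-\lambda A$ changes either scalar product by at most $\lambda\sqrt\sigma=\lambda\Lambda^{22}R^{-2}$. Hence
\begin{equation}\label{e:overlap}
|\langle V_j',WV_{j-1}\rangle|\ge\Lambda_j^{-13},\qquad|\langle V_j,WV_j'\rangle|\ge\Lambda_j^{-13}.
\end{equation}

\medskip\noindent\textbf{Random masks.}
Let $\xi$ be the frequency given by (c) for $U_0$, and write $v,a,\beta$ for $v_\xi,a(\xi),\beta(\xi)$. Let $e$ be the complex sinusoid defined by $T^*e=av$. Then
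\begin{equation}\label{e:freq}
\|e\|_\infty=a/\beta\le aR_0\Lambda_0^2,\qquad a\ge\beta^2\ge R_0^{-2}\Lambda_0^{-4}\ge(\log K)^2/K.
\end{equation}
Starting from the state $v$, perform one \emph{stage} for each triple $(Z,o,\rho)$ in \eqref{e:stages}. In a stage, draw a uniform sign $\varepsilon$ and a duration equal to $i\ge1$ with probability $(1-\theta)\theta^{i-1}$, where $\theta=1/(1+\lambda\rho)$. All draws are independent. For this duration, iterate the map
\[
d\mapsto1_{\Omega\setminus Y}(Wd+\lambda av),\qquad
Y=\begin{cases}Z&\text{if }\varepsilon=1,\\ Z\cup\{o\}&\text{if }\varepsilon=-1.\end{cases}
\]
Given the input $d$ and the sign, the mean output $\overline d$ satisfies
\[
\overline d=1_{\Omega\setminus Y}\big(W((1-\theta)d+\theta\overline d)+\lambda av\big),
\quad\text{that is,}\quad
\overline d=G_Y\big(\rho Wd+(1+\lambda\rho)av\big).
\]
By \eqref{e:rankone}, the output $d^{\rm out}$ of the stage therefore satisfies
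\begin{equation}\label{e:stage}
\mathbb E[\varepsilon d^{\rm out}\mid d]=\tfrac12\big\langle V,\,Wd+(\lambda+\rho^{-1})av\big\rangle V.
\end{equation}
In the first stage $d=v$, and the right-hand side equals
\[
\frac{(a+\rho_0)\langle U_0,v\rangle}{2\sqrt{\kappa_0\rho_0}}\,V_0.
\]
By (a) and (c), the coefficient of $V_0$ has modulus at least $c\,aR_0^3\Lambda_0^{-9}$.

In each later stage, multiply \eqref{e:stage} by the product of the earlier signs and take expectations. This product has mean zero, so the term containing $av$ disappears. The coefficient is thus multiplied by half of one of the scalar products in \eqref{e:overlap}.

Let $d^*$ be the final state and $\varepsilon^*$ the product of all the signs. Since $R_q<R_*^2$, we have $V_q(o_q)=\sqrt{\rho_q/\kappa_q}\ge c$. It follows that
\begin{equation}\label{e:Theta}
\Theta:=\big|\mathbb E[\varepsilon^*d^*(o_q)]\big|\ge c\,aR_0^3\Lambda_0^{-9}(2\Lambda_0^{13})^{-2q}\ge aR_0^3\exp\big(-C(\log\log K)^2\big).
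\end{equation}
By \eqref{e:freq}, $\Theta\ge4$ when $K$ is large.

\medskip\noindent\textbf{Passage to exactly $m$ layers.}
Let $t$ be the total duration, and let $\Phi$ be the product of the $t$ operators $1_{\Omega\setminus Y}W$ that were used. Any product of at most $t$ such operators is a Euclidean contraction, and its value at one pixel depends on $O(t^2)$ input pixels. Thus $|\Phi v(o_q)|\le Ct$. Adding the $t$ source terms gives $|d^*(o_q)|\le Ct^2$.

All the parameters in \eqref{e:stages} are at least $\rho_0=(\log K)^6/K$. A union bound over the stages gives $\mathbb P(t>K/2)\le\exp(-c\log^5K)$, and we also have $\mathbb Et^4\le CK^4$. By the Cauchy--Schwarz inequality, the event $\{t>K/2\}$ contributes at most $1$ to the expectation in \eqref{e:Theta}. Hence some outcome satisfies $t\le K/2$ and $|d^*(o_q)|\ge\Theta-1$.

In \eqref{e:masked}, use $m-t$ identity masks, followed by the $t$ masks of this outcome. Then $d_{m-t}=(1-(1-\lambda a)^{m-t})v$, so that
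\[
d_m=d^*-(1-\lambda a)^{m-t}\Phi v.
\]
Since $m-t\ge K/2$, \eqref{e:symbol} and \eqref{e:freq} bound the last term at $o_q$ by $CK\exp(-c\log^2K)\le1$. Therefore
\[
|d_m(o_q)|\ge\Theta/2\ge K\exp\big(-C(\log\log K)^2\big)\|e\|_\infty.
\]
The real or the imaginary part of $e$ satisfies the same final bound, with a larger $C$. All the masks used equal $1$ outside $\mathcal Z$, so Lemma~\ref{l:realize} realizes them in both cases (i) and (ii). This proves the claim for $p=\infty$, with $o=o_q$.

\medskip\noindent\textbf{Other values of $p$.}
Normalize the real sinusoid so that $\|e\|_\infty=1$. Set it to zero at distances greater than $C_1\sqrt K\log K$ from $o$. If the constant $C_1$ is large, \eqref{e:local} with $\alpha=c_1K^{-1/2}$ shows that this changes $\mathcal Je(o)$ by at most $1$. The truncated sinusoid has $\ell^p$ norm at most $(CK\log^2K)^{1/p}$, which completes the proof.
\end{proof}

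\begin{remark}
Consider any certificate that, like those of \cite{CDP}, covers all convex penalties. Proposition~\ref{p:main} shows that its exponent cannot be lower than $1-1/p$ in the present setting. This remains so if the certificate is restricted to pixelwise activations, constant parameters, the zero initialization and a single output pixel.
\end{remark}

\begin{remark}
For small $\tau>0$ and every $m\ge1/\tau$, Propositions~\ref{p:upper} and~\ref{p:main} give networks with
\[
\Lip_\infty(x_m)\ge\tau^{-1/4+o(1)}\Lip_\infty(x_\infty).
\]
Thus adding layers does not recover the pixelwise stability of the minimizer uniformly in the image size. Note that $N$ grows with $m$, and that $x_0$ in case (i), or $\varphi$ in case (ii), depends on $m$, $N$ and $\tau$. The result concerns the worst case. It gives no lower bound on the size of the neighborhood in which the amplification occurs.
\end{remark}

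\section{Conclusion}\label{s:concl}

For uniform blur, extending a Euclidean stability bound for the unfolded forward-backward algorithm to $\ell^p$, $p\ge2$, costs a factor $K^{1/2-1/p+o(1)}$ in the worst case. The linear network, the minimizer and the unfolded network have the same Euclidean exponent, but three different exponents in the maximum norm.

Some questions remain open. For the positivity constraint together with $x_0=0$, we only obtain $\liminf_{m\to\infty}\Lip_\infty(x_m)\ge\tau^{-3/4+o(1)}$, from Proposition~\ref{p:min} and the pointwise convergence of $x_m$ to $x_\infty$. We do not know whether the exponent is $1$ in that case. It would also be useful to determine the exponents for other blurs, and to decide whether the subpolynomial factors are necessary.

\appendix
\section{The linear network}\label{s:lin}

\begin{proposition}
If $\varphi=0$ and $N\ge4\sqrt K$, then $c\sqrt K\le\Lip_p(x_m)\le C\sqrt K\log K$ for every $p\in[1,\infty]$.
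\end{proposition}

\begin{proof}
Let $g(\xi)=\overline{h(\xi_1)h(\xi_2)}$ and $F(s)=\lambda\sum_{n=0}^{m-1}(1-\lambda s)^n$. The derivative of $y\mapsto x_m$ is the filter with frequency response $\Psi=gF(a)$. There is a frequency $(\xi_1,0)$ with $\xi_1$ at distance between $K^{-1/2}$ and $3K^{-1/2}$ from a zero of $h$. At this frequency $\beta\ge cK^{-1/2}$ and $F(a)\ge cK$, which gives the lower bound.

For the upper bound, regard $\Psi$ as a function on $[0,2\pi]^2$, with Fourier coefficients $\psi$ on $\ZZ^2$. Periodization does not increase the $\ell^1$ norm, so it suffices to bound $\|\psi\|_1$. Set $\varrho=\beta+K^{-1/2}$. By \eqref{e:symbol},
\[
|F^{(j)}(a)|\le C\min\{m,1/a\}^{j+1}\le C\varrho^{-2j-2}\qquad(j=0,1,2).
\]
Let $\varrho_1=|h(\xi_2)|+\varrho$ and $\varrho_2=|h(\xi_1)|+\varrho$. Then $\varrho_1\varrho_2\le C\varrho$, and
\[
|g|\le\varrho,\quad|\partial_ig|\le C\varrho_i,\quad|\partial_1\partial_2g|\le C,\quad|\partial_ia|\le C\varrho\varrho_i,\quad|\partial_1\partial_2a|\le C\varrho.
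\]
The chain rule gives $|\Psi|\le C/\varrho$ and
\[
|\partial_1\Psi|+|\partial_2\Psi|+|\partial_1\partial_2\Psi|\le C\varrho^{-2}\le C\sqrt K/\varrho.
\]
Let $\varpi(i,j)=1+(1+|i|)(1+|j|)/\sqrt K$. Parseval's identity and \eqref{e:green} yield $\|\varpi\psi\|^2\le C\sqrt K\log K$. For $s\ge2$, at most $Cs\log s$ points satisfy $(1+|i|)(1+|j|)\le s$, so $\|1/\varpi\|^2\le C\sqrt K\log K$. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\end{document}
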